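\documentclass[11pt,reqno]{amsart}
\usepackage[top=1.2in, bottom=1.2in, left=1.3in, right=1.3in]{geometry}
\usepackage{amsfonts, amssymb, amsmath}
\usepackage[colorlinks, linkcolor=blue, citecolor=blue, urlcolor=black]{hyperref}

\numberwithin{equation}{section}

\DeclareMathOperator{\E}{\mathbb{E}}
\DeclareMathOperator{\tr}{tr}
\def \P {\mathbb{P}}
\def \R {\mathbb{R}}
\def \a {\alpha}
\def \e {\varepsilon}
\def \tran {\mathsf{T}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}

\begin{document}

\title[]{Edge sampling using common neighbors: a short elementary proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Random edge sampling can shrink a network while nearly preserving its Laplacian. Le showed that the sampling probabilities may be computed from the numbers of common neighbors alone, and that $8\a n\log n/\e^2$ samples then suffice, where $\a$ measures local connectivity. The proof combines facts about electrical networks with a matrix concentration theorem that rests on the Golden--Thompson inequality. We give a short proof of the same result, with the same constant and success probability, that uses none of these. The concentration step is reduced to one inequality in one real variable, summed over two eigenbases. Only the spectral theorem, Taylor's formula and Markov's inequality are needed.
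\end{abstract}

\maketitle

\section{Introduction}

Many computations on a network depend on it only through its Laplacian. When the network has too many edges to handle, one may therefore replace it by a small weighted subnetwork with almost the same Laplacian. Let $G=(V,E)$ be a simple undirected network on $V=\{1,\dots,n\}$, and let $H$ be a subnetwork with edge weights $W_{ij}$. Their Laplacians are defined by
$$
x^\tran L_G x=\sum_{(i,j)\in E}(x_i-x_j)^2,\qquad
x^\tran L_H x=\sum_{(i,j)\in E}W_{ij}(x_i-x_j)^2,
$$
where each edge is counted once and $W_{ij}=0$ for edges outside $H$. We say that $H$ has the \emph{strong spectral property} if
\begin{equation}\label{eq: spectral property}
(1-\e)\,x^\tran L_G x\le x^\tran L_H x\le(1+\e)\,x^\tran L_G x
\qquad\text{for all }x\in\R^n.
\end{equation}
This notion is due to Spielman and Teng \cite{ST}. Spielman and Srivastava \cite{SS} obtained it from $O(n\log n/\e^2)$ edges drawn according to their effective resistances.

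Effective resistances depend on the whole network, so practitioners often prefer scores that can be read from the neighborhood of an edge \cite{SPR,Hamann}. Le \cite{Le} gave a guarantee for one such score. Write $t_{ij}$ for the number of common neighbors of $i$ and $j$, and put
\begin{equation}\label{eq: alpha}
\a=\frac1n\sum_{(i,j)\in E}\frac{2}{t_{ij}+2}.
\end{equation}
The main theorem of \cite{Le} says that $8\a n\log n/\e^2$ edges, drawn with probabilities proportional to $2/(t_{ij}+2)$, give \eqref{eq: spectral property} with probability at least $1-1/n$. The statement is elementary, but the hard part of its proof is delegated to a concentration theorem for sums of random matrices. The purpose of this paper is to prove the whole statement directly.

\subsection{Our contributions}
We give a self-contained proof of Le's theorem and of its extension to estimated values of $t_{ij}$. Both results are stated in Section~\ref{sec: theory}, and the entire proof is in Appendix~\ref{app: proofs}. The main simplification is in the concentration step, where we bound the effect of one sampled edge by summing the scalar inequality \eqref{eq: scalar} over pairs of eigenvectors. This needs no Golden--Thompson inequality, no concavity theorem, no exchangeable pair and no derivative of a matrix function, and it treats the upper and lower bounds in \eqref{eq: spectral property} together. A smaller simplification is that the electrical part of the argument is replaced by $a^2+b^2\ge(a+b)^2/2$. Section~\ref{sec: comparison} compares the proof with the earlier ones.

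\subsection{Related work}
The reduction of \eqref{eq: spectral property} to a sum of random matrices with mean a multiple of the identity comes from \cite{SS}. Koutis, Miller and Peng \cite{KMP} showed that upper bounds on the resistances suffice for sampling. Such bounds were obtained from edge-disjoint paths by Koutis \cite{Koutis} and from common neighbors by Le \cite{Le}. Our inequality \eqref{eq: local} is Le's bound, written for quadratic forms and proved by the usual comparison of an edge with a path.

The idea of following the trace of a matrix exponential as summands are added one at a time is due to Ahlswede and Winter \cite{AW}, and we keep it. They control each step by the Golden--Thompson inequality; see also \cite{Oliveira,Vershynin}. Tropp \cite{Tropp12} uses Lieb's concavity theorem instead. Recent work on sparsification continues to rely on one of these two theorems \cite{Goranci,Ivanov,LiVaughn}.

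The closest earlier work in method is that of Mackey, Jordan, Chen, Farrell and Tropp \cite{MJCFT}, who avoid both theorems by means of exchangeable pairs. They also pass from a scalar inequality to a trace inequality by summing over two eigenbases. This classical device is called the generalized Klein inequality \cite[Proposition~3]{Petz}. Our scalar inequality resembles Delyon's bound $e^{u-u^2/6}\le1+u+u^2/3$ for self-normalized sums \cite{Delyon}. What is new here, to our knowledge, is the choice of a scalar inequality for which Klein's device alone completes a step of the Ahlswede--Winter induction.

\section{Edge sampling using common neighbors}\label{sec: theory}

Throughout, $G$ is connected, $n\ge2$, and logarithms are natural. The network $H$ is built from $m$ independent draws from $E$. Each draw returns the edge $(i,j)$ with probability
\begin{equation}\label{eq: pij}
p_{ij}=\frac{1}{\a n}\cdot\frac{2}{t_{ij}+2}
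\end{equation}
and adds $1/(mp_{ij})$ to its weight, which is initially zero. The following is Theorem~2.1 of \cite{Le}.

\begin{theorem}[Sampling with exact counts]\label{thm: main}
Let $\e\in(0,1)$ and let $m\ge8\a n\log n/\e^2$ be an integer. Then $H$ satisfies \eqref{eq: spectral property} with probability at least $1-1/n$.
\end{theorem}

On a large network the counts $t_{ij}$ may be known only approximately. The next statement covers this case. It is Theorem~2.2 of \cite{Le}, supplemented by a bound for every sample size.

\begin{theorem}[Sampling with estimated counts]\label{thm: estimates}
Let $\e\in(0,1)$. Suppose that the numbers $\hat t_{ij}\ge0$ and the constant $C$ satisfy
\begin{equation}\label{eq: accuracy}
\hat t_{ij}+2\le C(t_{ij}+2)\qquad\text{for all }(i,j)\in E.
\end{equation}
Define $\hat\a$ and $\hat p_{ij}$ by \eqref{eq: alpha} and \eqref{eq: pij} with $\hat t_{ij}$ in place of $t_{ij}$, and build $H$ from $m$ draws using $\hat p_{ij}$. Then \eqref{eq: spectral property} fails with probability at most
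\begin{equation}\label{eq: tail}
2(n-1)\exp\left(-\frac{\e^2m}{3C\hat\a n}\right).
\end{equation}
This is at most $1/n$ whenever $m\ge8C\hat\a n\log n/\e^2$.
\end{theorem}

Theorem~\ref{thm: main} is the case $\hat t_{ij}=t_{ij}$, $C=1$.

We briefly describe the idea of the proof. In suitable coordinates each sampled edge contributes a matrix $Y$ with $0\preceq Y\preceq I$, where $\preceq$ is the positive semidefinite order. We need to bound $\tr e^{M+\theta Y}$, for symmetric $M$, by an expression that is affine in $Y$. For numbers this is the familiar step in Chernoff's bound: the increment $u=\theta Y$ lies between $0$ and $\theta$, that is, $u(u-\theta)\le0$, and on this interval $e^u$ lies below a chord.

For matrices, the role of $u$ is played by the difference between an eigenvalue of $M+\theta Y$ and an eigenvalue of $M$, which can be any real number. However, $u(u-\theta)\le0$ remains true on average, with weights given by the squared inner products of the eigenvectors. Moreover, it remains true \emph{whichever of the two eigenvalues is held fixed}. We may therefore add nonnegative multiples of both $u(u-\theta)$ and $e^uu(u-\theta)$ to the chord bound at no cost. With these two terms there is a bound that holds on the whole real line.

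\section{Comparison with earlier proofs}\label{sec: comparison}

Once the sum has been normalized, several known results yield Theorem~\ref{thm: main}, and the bound \eqref{eq: tail} itself follows from \cite{Tropp12} or \cite{MJCFT}. The routes differ in how much must be proved along the way.

\subsection{Proofs through trace inequalities}
The proof in \cite{Le} identifies the norm of a summand with a multiple of an effective resistance. It computes this resistance in a subnetwork from a linear system and applies Rayleigh's monotonicity law. It then quotes the concentration theorem of \cite{Vershynin}, which in turn quotes the Golden--Thompson inequality. Using \cite{Tropp12} instead replaces the last input by Lieb's theorem.

Lemma~\ref{lem: one step} below takes the place of these trace inequalities. Its statement is not new: Golden--Thompson gives it with the slightly better coefficient $e^\theta-1$. But the usual proofs of Golden--Thompson need the Lie product formula and an inequality for traces of long matrix products, whereas the lemma needs only Parseval's identity. One could also obtain the lemma from bounds on the Hessian of a trace function, as in \cite{Nesterov}, at the price of differentiating functions of noncommuting matrices and integrating the result.

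\subsection{Elementary proofs}
The route through \cite[Theorem~4.1]{MJCFT} is the simplest we know that reaches the stated constant without a deep trace inequality. It constructs an exchangeable pair and bounds its conditional variance. It then proves a mean value trace inequality, uses this to derive differential inequalities for the trace moment generating function, and integrates them separately for the two signs of $\theta$. Our proof has one step comparable to the mean value trace inequality, namely Lemma~\ref{lem: one step}. All the other steps just listed are replaced by a one-line induction.

Another elementary route \cite{Tropp15} combines symmetrization with a matrix Khintchine inequality. It bounds the expected error, so more work is needed to reach the failure probability $1/n$.

\section{Discussion}
The network enters the proof only through \eqref{eq: local}. The same argument therefore applies to any positive scores $s_{ij}$ with $(x_i-x_j)^2\le s_{ij}\,x^\tran L_Gx$ for all $x$, with $\sum_{(i,j)\in E}s_{ij}$ in place of $C\hat\a n$. These include the effective resistances, so the sampling theorem of \cite{SS} is covered as well. The induction is short because the mean of each summand is a multiple of the identity. It does not recover the general inequalities of \cite{Tropp12} for summands with arbitrary means, which edge sampling with replacement does not require.

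\appendix

\section{Proofs of results in Section~\ref{sec: theory}}\label{app: proofs}

We first bound the effect of a single summand.

\begin{lemma}[Adding one matrix]\label{lem: one step}
Let $M$ and $Y$ be real symmetric matrices with $0\preceq Y\preceq I$, and let $|\theta|\le2/3$. Then
$$
\tr e^{M+\theta Y}\le\tr e^M+\left(\theta+\tfrac34\theta^2\right)\tr(e^MY).
$$
\end{lemma}

\begin{proof}
Let $f(u)=\big(4+u(\theta-u)\big)e^u$. Since $2\theta+u(\theta-u)\le2\theta+\theta^2/4\le2$, we have
$$
f''(u)=\big(2+2\theta+u(\theta-u)-4u\big)e^u\le4(1-u)e^u\le4.
$$
Taylor's formula at $0$ gives $f(u)\le4+(4+\theta)u+2u^2$, which rearranges to
\begin{equation}\label{eq: scalar}
e^u\le1+\left(1+\tfrac34\theta\right)u+\left(\tfrac12+\tfrac14e^u\right)u(u-\theta)
\qquad\text{for all }u\in\R.
\end{equation}

Let $(a_r)$ and $(b_s)$ be orthonormal eigenbases of $M$ and $M+\theta Y$, with eigenvalues $\lambda_r$ and $\mu_s$. Put $w_{rs}=\ip{a_r}{b_s}^2$ and $u_{rs}=\mu_s-\lambda_r$. Subtracting the two eigenvalue equations gives
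$$
u_{rs}\ip{a_r}{b_s}=\theta\ip{Ya_r}{b_s}=\theta\ip{a_r}{Yb_s}.
$$
By Parseval's identity in the basis $(b_s)$, for every $r$,
$$
\sum_sw_{rs}=1,\qquad
\sum_sw_{rs}u_{rs}=\theta\ip{Ya_r}{a_r},\qquad
\sum_sw_{rs}u_{rs}^2=\theta^2\ip{Y^2a_r}{a_r}.
$$
The same three identities hold for sums over $r$, with $b_s$ in place of $a_r$. Since $Y^2\preceq Y$, the array $q_{rs}=w_{rs}u_{rs}(u_{rs}-\theta)$ has nonpositive row sums and nonpositive column sums. Now take $u=u_{rs}$ in \eqref{eq: scalar}, multiply by $w_{rs}e^{\lambda_r}$ and sum over $r$ and $s$:
$$
\sum_se^{\mu_s}\le\sum_re^{\lambda_r}
+\left(\theta+\tfrac34\theta^2\right)\sum_re^{\lambda_r}\ip{Ya_r}{a_r}
+\sum_{r,s}\left(\tfrac12e^{\lambda_r}+\tfrac14e^{\mu_s}\right)q_{rs}.
$$
The last sum is a positive combination of row and column sums of $(q_{rs})$, so it is at most zero. What remains is the claimed inequality.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm: estimates}]
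Put $K=C\hat\a n$ and $\nu=m/K$. If $k$ is a common neighbor of the endpoints of an edge $(i,j)$, then $(x_i-x_k)^2+(x_k-x_j)^2\ge(x_i-x_j)^2/2$. The $t_{ij}$ paths $i,k,j$ and the edge $(i,j)$ are edge-disjoint, so by \eqref{eq: accuracy},
\begin{equation}\label{eq: local}
x^\tran L_Gx\ge\frac{t_{ij}+2}{2}(x_i-x_j)^2\ge\frac{(x_i-x_j)^2}{K\hat p_{ij}}.
\end{equation}

Adding a constant to all entries of $x$ does not affect \eqref{eq: spectral property}, so we restrict to the subspace $\sum_ix_i=0$. As $G$ is connected, $L_G$ is positive definite there, and we can choose linear coordinates $z\in\R^{n-1}$ in which $x^\tran L_Gx=\|z\|^2$. Let $Y_{ij}$ be the symmetric matrix of the right-hand side of \eqref{eq: local} in these coordinates. Then
$$
0\preceq Y_{ij}\preceq I\qquad\text{and}\qquad\sum_{(i,j)\in E}\hat p_{ij}Y_{ij}=I/K.
$$
Let $S_\ell$ be the sum of the matrices $Y_{ij}$ over the first $\ell$ draws, with $S_0=0$, and let $Z=S_m-\nu I$. Since $x^\tran L_Hx=z^\tran S_mz/\nu$, property \eqref{eq: spectral property} says exactly that $\|Z\|\le\e\nu$ in operator norm.

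For $|\theta|\le2/3$, apply Lemma~\ref{lem: one step} with $M=\theta S_{\ell-1}$ and average over the $\ell$-th draw, which is independent of $S_{\ell-1}$. Using $1+y\le e^y$, we get
$$
\E\tr e^{\theta S_\ell}
\le\Big(1+\frac{\theta+\frac34\theta^2}{K}\Big)\E\tr e^{\theta S_{\ell-1}}
\le e^{(\theta+\frac34\theta^2)/K}\,\E\tr e^{\theta S_{\ell-1}}.
$$
Iterating from $\tr e^{\theta S_0}=n-1$ and multiplying by $e^{-\theta\nu}$ yields $\E\tr e^{\theta Z}\le(n-1)e^{3\theta^2\nu/4}$, for either sign of $\theta$. Now fix $\theta=2\e/3$. Since $e^{\theta\|Z\|}\le\tr e^{\theta Z}+\tr e^{-\theta Z}$, Markov's inequality gives
$$
\P\big\{\|Z\|>\e\nu\big\}\le2(n-1)\,e^{(\frac34\theta^2-\theta\e)\nu}=2(n-1)\,e^{-\e^2\nu/3},
$$
which is \eqref{eq: tail}. Finally, $2(n-1)\le n\sqrt{n-1}\le n^{3/2}$. If $\nu\ge8\log n/\e^2$, the bound is therefore at most $n^{3/2-8/3}\le1/n$.
\end{proof}

\end{document}
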